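# An Integrability Criterion for Operator-Weighted Averaged Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnosel'skiĭ–Mann scheme still converges when its relaxation parameter is replaced with positive-definite matrices, provided that these vary in a summable way. We ask for which nonexpansive operators no restriction on this variation is needed. In dimension three or higher, and under a local error bound at an isolated fixed point, they are exactly the operators whose Jacobian is symmetric on the hyperplane orthogonal to the residual. Among piecewise-affine operators they are, apart from a planar case, exactly the reflected proximal operators. In particular, the forward–backward operator of the lasso qualifies only for orthogonal designs.

## I. Introduction

### A. Background

Splitting methods for convex optimization look for a fixed point of a nonexpansive operator $R:\mathbb R^n\to\mathbb R^n$, that is, for a zero of its *residual* $G\triangleq\mathrm{Id}-R$. Nonexpansiveness of $R$ is equivalent to

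$$\|G(x)-G(y)\|^2\le 2\langle G(x)-G(y),x-y\rangle\quad\text{for all }x,y, \tag{1}$$

so $G$ is monotone and 2-Lipschitz. Motivated by semismooth Newton methods, Simões, Bioucas-Dias, and Almeida [1] studied the scheme

$$x^{k+1}=x^k+\Lambda^k\big(R(x^k)-x^k\big)=x^k-\Lambda^kG(x^k), \tag{2}$$

whose *weights* $\Lambda^k$ are positive-definite matrices. They showed that it converges to a fixed point, when there is one, if $(1-\epsilon)\mathrm{Id}\succeq\Lambda^k\succeq\epsilon\,\mathrm{Id}$ for some $\epsilon>0$ and

$$(1+\zeta^k)\Lambda^{k+1}\succeq\Lambda^k,\qquad \zeta^k\ge0,\quad \textstyle\sum_k\zeta^k<+\infty. \tag{3}$$

Condition (3) comes from variable-metric Fejér monotonicity [2], which also underlies the analyses in [3]–[5]. It forces the weights to converge, which is hard to guarantee in advance when they are computed from the iterates.

These results restrict the weights in order to cover all operators. It is natural to turn the question around: *for which operators does (2) work with all weights?* The descent lemma gives one such class, namely the operators whose residual is a gradient. For scalar relaxations of linear operators, a characterization in terms of the operator is given in [6]. We know of none for matrix weights.

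### B. Contributions

We call the operators in question *weight-tolerant*, and show that they are those with a cyclically quasi-monotone residual. Every other operator can be made to cycle with arbitrarily small weights.

Cyclic quasi-monotonicity involves all closed polygons. Our main result replaces it, for $n\ge3$ and under a local error bound, with a pointwise condition on the Jacobian of $G$. No smoothness is assumed, and the condition is strictly weaker than $G$ being a gradient. It gives linear convergence with constants independent of the dimension, and this conclusion is stable when the condition holds only approximately.

For piecewise-affine operators, which arise in $\ell_1$-regularized and other polyhedral problems, we need no error-bound assumption and obtain an explicit classification. Counterexamples show that the restrictions on the dimension, on the size of the weights, and on the set of fixed points cannot be dropped from the main result.

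### C. Notation and outline

Throughout, $R:\mathbb R^n\to\mathbb R^n$ is nonexpansive and $\operatorname{Fix}R$ is its set of fixed points, which is convex. Weights are symmetric, and $\succeq$ and $\succ$ refer to the Loewner order. The smallest eigenvalue and the condition number of $\Lambda$ are $\lambda_{\min}(\Lambda)$ and $\operatorname{cond}\Lambda$. The adjoint and range of $M$ are $M^*$ and $\operatorname{ran}M$. The Jacobian $\nabla G$ exists almost everywhere (a.e.) by Rademacher's theorem. We write $\Gamma_0(\mathbb R^n)$ for the proper lower-semicontinuous convex functions, $\operatorname{prox}_h$ for the proximal operator of $h$, and $t_+\triangleq\max(t,0)$.

Section II reviews the integrability of vector fields. Section III states the results, Section IV applies them to a sparse inverse problem, and Section V gives the conclusions. The proofs are collected in the Appendix.

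## II. Integrability of vector fields

An operator $G$ is *cyclically quasi-monotone* [7] if

$$\min_{0\le i<N}\langle G(y^i),y^{i+1}-y^i\rangle\le0\quad\text{whenever }y^N=y^0 .$$

De Pascale and Pegon [8] recently proved that this holds if and only if there is a lower-semicontinuous quasi-convex function such that each $G(x)$ belongs to the normal cone of its sublevel set at $x$.

The infinitesimal version of this property is classical. At a point $x$ of differentiability, put $g=G(x)$, $M=\nabla G(x)$, and

$$K(u,v)\triangleq\langle Mu,v\rangle-\langle Mv,u\rangle .$$

We define the *twist* of $G$ at $x$ by

$$\operatorname{tw}G(x)\triangleq\max\{K(u,v):u,v\perp g,\ \|u\|,\|v\|\le1\},$$

and call $G$ *integrable* if its twist vanishes a.e. Consider also the alternating form

$$\Theta(w,u,v)\triangleq\langle g,w\rangle K(u,v)+\langle g,u\rangle K(v,w)+\langle g,v\rangle K(w,u).$$

It is unchanged if the arguments of $K$ are projected onto $g^\perp$. Hence

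$$|\Theta(w,u,v)|\le3\|g\|\operatorname{tw}G(x)\,\|w\|\|u\|\|v\|. \tag{4}$$

Where $g\ne0$, zero twist is equivalent to the Frobenius condition $\Theta=0$. For $n=3$, this reads $\langle G,\operatorname{curl}G\rangle=0$.

The link between this condition and the absence of closed curves transversal to $G^\perp$ goes back to Carathéodory in thermodynamics and to Ville in consumer theory. See Hurwicz and Richter [9] and, for pseudomonotone maps, Crouzeix and Rapcsák [10]. That literature deals with differentiable fields without zeros. A residual is only Lipschitz and vanishes at the solutions, and the iterates may wind around them. As we show below, integrability alone then fails to exclude cycles.

We use two known geometric results.

*Frobenius' theorem for Lipschitz fields* [11], [12]. Let $G$ be locally Lipschitz and nonzero on an open set, with $\Theta=0$ a.e. Then this set is partitioned into *leaves*, which are connected, injectively immersed $C^1$ hypersurfaces normal to $G$. Each point has a neighborhood that the leaves fill as disjoint graphs over a ball.

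*The Jonker–Norman theorem* [13] (see also [14, Theorem 9]). For $n\ge3$, consider a locally convex immersion of a connected $(n-1)$-manifold into $\mathbb R^n$ that is complete in the induced path metric. Either it is a homeomorphism onto the boundary of a closed convex set with nonempty interior, or its image is the product of a plane curve and an $(n-2)$-dimensional subspace.

## III. A characterization of weight-tolerant operators

We first treat general nonexpansive operators and then piecewise-affine ones. We end by examining the assumptions.

### A. Nonexpansive operators

**Definition 1** (Weight-tolerant operators). The operator $R$ is *weight-tolerant* if, for every $\epsilon>0$, every $x^0$, and all weights satisfying

$$\tfrac12\mathrm{Id}\succeq\Lambda^k\succeq\epsilon\,\mathrm{Id}, \tag{5}$$

every cluster point of the sequence generated by (2) belongs to $\operatorname{Fix}R$.

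The constant $1/2$ is explained by Proposition 2. If $R$ is firmly nonexpansive, applying the results to $2R-\mathrm{Id}$ covers weights up to $\mathrm{Id}$.

**Theorem 1.** *The following are equivalent:*

1. *$R$ is weight-tolerant.*
2. *For some $\beta>0$, scheme (2) generates no nonconstant periodic sequence with weights $\beta\,\mathrm{Id}\succeq\Lambda^k\succ0$.*
3. *$G$ is cyclically quasi-monotone.*

*If $\operatorname{tw}G(x)>0$ at some point $x$, these properties fail: for every $\beta>0$, every neighborhood of $x$ contains such a periodic sequence.*

Suppose now that there are $x^\star\in\operatorname{Fix}R$, $\sigma>0$, and $r\in\,]0,+\infty]$ such that

$$\|G(x)\|\ge\sigma\|x-x^\star\|\quad\text{whenever }\|x-x^\star\|<r. \tag{6}$$

This error bound holds for some $r$ if $\nabla G(x^\star)$ exists and is nonsingular. It holds with $r=+\infty$ if $R$ is a strict contraction.

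**Theorem 2.** *Let $n\ge3$ and assume (6). Then $R$ is weight-tolerant if and only if $G$ is integrable.*

**Proposition 1.** *Let $n\ge3$, assume (6), and suppose that $\operatorname{tw}G\le\eta$ a.e. on the ball in (6). There are constants $c,C>0$, depending only on $\sigma$, with the following property. If $\|x^0-x^\star\|<cr$ and, for all $k$,*

$$\tfrac12\mathrm{Id}\succeq\Lambda^k\succ0,\qquad \eta^2\operatorname{cond}\Lambda^k\le c,$$

*then*

$$\|x^k-x^\star\|\le C\exp\Big(-c\sum_{j<k}\lambda_{\min}(\Lambda^j)\Big)\|x^0-x^\star\|. \tag{7}$$

For $n\ge3$, strict contractions therefore fall into two classes. If $G$ is integrable, (2) converges linearly from every starting point for all weights satisfying (5). Otherwise, some periodic weights satisfying (5) make it cycle.

### B. Piecewise-affine operators

An operator is *piecewise affine* if it is continuous and is affine on each of the open cells into which some finite family of hyperplanes divides $\mathbb R^n$.

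**Theorem 3.** *Let $R$ be piecewise affine with $\operatorname{Fix}R\neq\emptyset$, and suppose that the linear span of $\operatorname{ran}G$ does not have dimension two. The following are equivalent:*

1. *$R$ is weight-tolerant.*
2. *$G$ is integrable.*
3. *$R=2\operatorname{prox}_h-\mathrm{Id}$ for some $h\in\Gamma_0(\mathbb R^n)$.*
4. *For every $\epsilon>0$, every $x^0$, and all weights with $(1-\epsilon)\mathrm{Id}\succeq\Lambda^k\succeq\epsilon\,\mathrm{Id}$, the sequence (2) converges R-linearly to a fixed point.*

Within this class, Theorem 3 says exactly when (3) can be deleted from the convergence theorem of [1].

### C. Sharpness of the assumptions

**Proposition 2.**

*(a) For every $\beta>1/2$ and $n\ge3$, there is a strict contraction with an integrable residual for which (2) generates a nonconstant periodic sequence with weights $\beta\,\mathrm{Id}\succeq\Lambda^k\succ0$.*

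*(b) There is a nonexpansive operator on $\mathbb R^3$ that is not weight-tolerant, although $\operatorname{Fix}R$ is a ball, $G$ is integrable, and $\|G(x)\|\ge\operatorname{dist}(x,\operatorname{Fix}R)$ for all $x$.*

*(c) For $\eta\in\,]0,1]$ and $n\ge2$, the operator $R(x)=\eta\,(x_2,-x_1,0,\dots,0)$ satisfies (6) with $\sigma=1$ and $r=+\infty$, and $\operatorname{tw}G\le2\eta$. Yet (2) diverges for some weights satisfying (5) with $\operatorname{cond}\Lambda^k\le36/\eta^2$.*

By (a), Theorem 2 becomes false if $1/2$ is replaced in (5) with any larger constant. The operator constructed there is weight-tolerant and its residual is not a gradient, so Theorem 3 does not extend to all nonexpansive operators. By (b), the distance to $x^\star$ in (6) cannot be replaced with the distance to $\operatorname{Fix}R$. By (c), the order $\eta^{-2}$ of the condition numbers allowed in Proposition 1 is optimal. For $n=2$, the residual in (c) is integrable, so the planar case must be excluded from Theorems 2 and 3.

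## IV. Example

Consider the lasso problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad\|b-Hx\|^2+\mu\|x\|_1,$$

where $H\neq0$ and $\mu>0$, and its forward–backward operator

$$R(x)=\operatorname{prox}_{\tau\mu\|\cdot\|_1}(Bx+2\tau H^*b),\qquad B\triangleq\mathrm{Id}-2\tau H^*H .$$

We take $0<\tau\le\|H\|^{-2}$, so that $R$ is nonexpansive. We also assume that $B$ is invertible, which excludes at most $n$ values of $\tau$.

**Corollary 1.** *Let $n\ge3$. Whatever $b$ and $\mu$ are, $R$ is weight-tolerant if and only if the columns of $H$ are pairwise orthogonal.*

In the inverse-integration problem of [15], a constrained version of which is solved in [1], $nH$ is the lower-triangular matrix of ones. No two of its columns are orthogonal, so for every $b$ some periodic weights make (2) cycle.

### A. Appraisal

If a variable metric is placed inside the proximal step, the forward–backward method decreases the objective under the usual step-size bound, however the metric varies. Placing the matrix outside, as in (2), keeps the proximal step cheap. Corollary 1 shows the price: some control of the weights is needed, and making them small is not enough.

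The weights in our counterexamples are adversarial and may be poorly conditioned. They do not show that any particular rule, such as the semismooth Newton one, fails.

Definition 1 concerns cluster points. Convergence from every starting point is proved under Theorem 3, and under Proposition 1 with $r=+\infty$. For an integrable residual with $n\ge3$ and finite $r$, Theorem 2 and Proposition 1 show that each sequence with weights (5) either converges linearly to $x^\star$ or tends to infinity. We have not excluded the second possibility.

## V. Conclusions

We characterized the nonexpansive operators for which the operator-weighted scheme needs no condition on the variation of its weights. Under an error bound and for $n\ge3$, the twist of the residual is the only obstruction. For piecewise-affine operators outside the planar case, it vanishes only for reflected proximal operators. It remains to be seen whether uniqueness of the fixed point can replace (6) in Theorem 2, and which operators tolerate all diagonal weights.

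## Appendix: Proofs

### A. Chains and the proof of Theorem 1

Write $x\rightsquigarrow y$ if $\langle G(y),x-y\rangle>0$. Then $G$ is cyclically quasi-monotone exactly when there is no closed chain $y^0\rightsquigarrow\cdots\rightsquigarrow y^N=y^0$. Call a $C^1$ curve $\gamma$ on a compact interval *descending* if $\langle G(\gamma),\gamma'\rangle<0$ throughout. By uniform continuity, a fine subdivision of a descending curve is a chain. Conversely, if $x\rightsquigarrow y$, the segment from $x$ to $y$ is descending, by monotonicity.

**Lemma 1.**

*(a) Let $\frac12\mathrm{Id}\succeq\Lambda\succ0$, $g=G(x)\ne0$, and $d=\Lambda g$. For $t\in[0,1]$,*

$$\langle G(x-td),d\rangle\ge(1-t)\langle g,d\rangle\ge2(1-t)\|d\|^2. \tag{8}$$

*Moreover, $x\rightsquigarrow x-d$ unless $x-d\in\operatorname{Fix}R$.*

*(b) If $x\rightsquigarrow y$ and $\beta>0$, finitely many steps of (2) with $\beta\,\mathrm{Id}\succeq\Lambda^k\succ0$ lead from $x$ to $y$ along the segment joining them.*

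*(c) If $\langle G(x+tv),v\rangle=0$ for all $t\in\mathbb R$, then $\langle G(y),v\rangle=0$ and $G(y+v)=G(y)$ for all $y$.*

*(d) If $M=\nabla G(x)$ and $\langle Mv,v\rangle=0$, then $Mv=M^*v=0$. In particular, $\ker M=(\operatorname{ran}M)^\perp$.*

*Proof.* (a) We have $\langle g,d\rangle-2\|d\|^2=\langle(\Lambda-2\Lambda^2)g,g\rangle\ge0$. By Lipschitz continuity, $\langle G(x-td),d\rangle\ge\langle g,d\rangle-2t\|d\|^2$. These two inequalities give (8). If $\langle G(x-d),d\rangle=0$, both are equalities for $t=1$. The first then gives $g=2d$ and the second gives $g-G(x-d)=2d$, so $G(x-d)=0$.

(b) Let $a=\langle G(y),x-y\rangle$ and $d=(x-y)/N$. At any point of the segment, the residual $g$ satisfies $\langle g,d\rangle\ge a/N$, by monotonicity. As in quasi-Newton secant updates, take

$$\Lambda=\frac{dd^*}{\langle g,d\rangle}+\frac\beta2\Big(\mathrm{Id}-\frac{gg^*}{\|g\|^2}\Big).$$

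Then $\Lambda\succ0$, $\Lambda g=d$, and $\|\Lambda\|\le\|x-y\|^2/(Na)+\beta/2$. This is at most $\beta$ for large $N$.

(c) By (1), $G$ is constant on the line. Hence $\langle G(y)-G(x),y-x-tv\rangle\ge0$ for all $t$, which forces $\langle G(y),v\rangle=\langle G(x),v\rangle=0$. A second use of (1) gives $G(y+v)=G(y)$.

(d) By (1), $\|Mu\|^2\le2\langle Mu,u\rangle$ for all $u$. Thus $Mv=0$ and $M+M^*\succeq0$. The latter gives $(M+M^*)v=0$. ∎

*Proof of Theorem 1.* 1)⇒2). Take $\beta=1/2$. A nonconstant periodic sequence contains no fixed point. Repeating the weights of one period gives weights satisfying (5), which contradicts tolerance.

2)⇒3). By Lemma 1(b), a closed chain yields a nonconstant periodic sequence for every $\beta$.

3)⇒1). Assume (5), and suppose that a subsequence converges to $z\notin\operatorname{Fix}R$. Then no iterate is a fixed point. Let $m^k=(x^k+x^{k+1})/2$. Lemma 1(a) gives $x^k\rightsquigarrow x^{k+1}$, $m^k\rightsquigarrow x^{k+1}$, and

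$$\langle G(m^k),x^k-m^k\rangle\ge\tfrac\epsilon4\|G(x^k)\|^2 .$$

Along the subsequence, $G(m^k)$ is bounded and the right-hand side has a positive limit. For large indices $k<l$ in the subsequence, $x^l-x^k$ is small, so $x^l\rightsquigarrow m^k$. Thus $m^k\rightsquigarrow x^{k+1}\rightsquigarrow\cdots\rightsquigarrow x^l\rightsquigarrow m^k$ is a closed chain, a contradiction.

For the last assertion, take a plane orthogonal to $G(x)$ on which $K\neq0$. By Lemma 1(d), $S=(M+M^*)/2$ is positive definite on this plane. Choose an $S$-orthonormal basis $u,v$ of it with $K(u,v)<0$. Let $e(t)=u\cos t+v\sin t$ and $\gamma=x+\rho e$. Since $\langle Se,e'\rangle=0$, we have, uniformly in $t$,

$$\langle G(\gamma),\gamma'\rangle=\rho^2\langle Me,e'\rangle+o(\rho^2)=\tfrac12\rho^2K(u,v)+o(\rho^2).$$

For small $\rho>0$, $\gamma$ is a closed descending curve. Subdivide it and apply Lemma 1(b). ∎

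### B. A Lyapunov function and the proof of Proposition 1

Take $x^\star=0$. In this subsection, $C$ denotes constants that depend only on $\sigma$ and may change between occurrences. Derivatives and bilinear forms are measured in operator norm.

The construction below uses the classical holonomy argument of foliation theory, averaged over the base point. A point is moved almost orthogonally to $G$ until it reaches a given ray, and its new distance to the origin is recorded.

**Lemma 2.** *Under the assumptions on $G$ in Proposition 1, there is $C_0\ge1$, depending only on $\sigma$, with the following property. For every $\delta\in\,]0,1/4[$, there is a function $V$ on $U=\{x:0<\|x\|<r/C_0\}$ such that*

$$\big|V(x)-\log\|x\|\big|\le C_0 \tag{9}$$

*and, for every $C^1$ curve $\gamma:[0,1]\to U$ with $\langle G(\gamma),\gamma'\rangle\le0$,*

$$V(\gamma(1))-V(\gamma(0))\le\int_0^1\Big(\frac{\langle G(\gamma),\gamma'\rangle}{C_0\|\gamma\|^2}+C_0(\eta+\delta)\frac{\|\gamma'\|}{\|\gamma\|}\Big)dt. \tag{10}$$

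*Proof. Step 1: logarithmic coordinates.* For $0<\|x\|<r$, (1) and (6) give $\|G(x)\|\le2\|x\|$ and

$$\tfrac12\sigma^2\|x\|^2\le\langle G(x),x\rangle\le2\|x\|^2 .$$

Hence $W(x)=G(x)/\langle G(x),x\rangle$ satisfies $\|W\|\le C/\|x\|$ and, a.e., $\|\nabla W\|\le C/\|x\|^2$. Define

$$F(s,y)=-e^sW(e^sy),\qquad s<\log(r/2),\quad\tfrac12<\|y\|<2 .$$

This map is locally Lipschitz, and both it and its derivative are bounded by $C$. With $\partial_i=\partial/\partial y_i$, let $\Omega_F$ be the bilinear form with entries

$$\partial_iF_j-\partial_jF_i+F_i\,\partial_sF_j-F_j\,\partial_sF_i .$$

Put $x=e^sy$, and let $K_W$ and $\Theta_W$ be the forms of Section II for the field $W$ at $x$. Differentiating $\langle W,x\rangle=1$ shows that $\langle\partial_sF,v\rangle=-e^sK_W(x,v)$. Multiplying a field by a scalar function multiplies $\Theta$ by the square of that function. Therefore, a.e.,

$$\Omega_F(u,v)=-e^{2s}\Theta_W(x,u,v)=-\frac{e^{2s}\,\Theta(x,u,v)}{\langle G(x),x\rangle^2}.$$

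By (4), $\|\Omega_F\|\le C\eta$ a.e.

*Step 2: smoothing.* Let $\tilde F$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\delta$. We use it only near $\{s<\log(r/2)-1,\ \|y\|=1\}$. There, $\tilde F$ and its derivative are bounded by $C$, and $\|\tilde F-F\|\le C\delta$. The linear terms of $\Omega_F$ commute with convolution. The quadratic terms do so up to an error $C\delta$, because $F$ varies by at most $C\delta$ on the ball and $\partial_sF$ is bounded. Hence

$$\|\Omega_{\tilde F}\|\le C(\eta+\delta).$$

*Step 3: definition of $V$.* For a unit vector $p$ and $x\in U\setminus\mathbb Rp$, let $y(\ell)$, $\ell\in[0,1]$, be the shortest great-circle arc from $x/\|x\|$ to $p$, traversed at constant speed. Solve

$$\partial_\ell s=\langle\tilde F(s,y),\partial_\ell y\rangle,\qquad s(0)=\log\|x\| .$$

Since $\|\partial_\ell y\|\le\pi$, we have $|\partial_\ell s|\le C$. The solution therefore exists on $[0,1]$ if $C_0$ is large. Set $V_p(x)=s(1)$, and let $V(x)$ be the mean of $V_p(x)$ over the unit sphere. Then (9) holds.

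*Step 4: variation along a curve.* As $n\ge3$, the curve $\gamma$ avoids $\mathbb Rp$ for almost every $p$. Fix such a $p$ and take $x=\gamma(t)$, so that $s$ and $y$ depend on $(\ell,t)$. Let $z=\partial_ts-\langle\tilde F,\partial_ty\rangle$. Differentiating gives

$$\partial_\ell z=\langle\partial_s\tilde F,\partial_\ell y\rangle\,z+\Omega_{\tilde F}(\partial_ty,\partial_\ell y). \tag{11}$$

At the two ends of the arc,

$$z(1,t)=\frac d{dt}V_p(\gamma(t)),\qquad\big|z(0,t)-\langle W(\gamma),\gamma'\rangle\big|\le C\delta\frac{\|\gamma'\|}{\|\gamma\|}.$$

Let $\theta$ be the angle between $\gamma(t)$ and $p$. The map $y(0)\mapsto y(\ell)$ scales the direction of the arc by $1-\ell$ and the orthogonal directions by $\sin((1-\ell)\theta)/\sin\theta$. Thus $\|\partial_ty\|\le\|\gamma'\|/(\|\gamma\|\sin\theta)$. The coefficient of $z$ in (11) is bounded by $C$, and $\langle W(\gamma),\gamma'\rangle\le\langle G(\gamma),\gamma'\rangle/(2\|\gamma\|^2)\le0$. Solving (11), we obtain

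$$\frac d{dt}V_p(\gamma(t))\le\frac{\langle G(\gamma),\gamma'\rangle}{C\|\gamma\|^2}+\frac{C(\eta+\delta)}{\sin\theta}\,\frac{\|\gamma'\|}{\|\gamma\|}.$$

The mean of $1/\sin\theta$ over $p$ is $I_{n-3}/I_{n-2}$, where $I_m=\int_0^\pi\sin^m\theta\,d\theta$. For $n\ge3$ this is at most 2, because $I_{n-2}\ge I_{n-1}=\frac{n-2}{n-1}I_{n-3}$. Integrating in $t$ and averaging in $p$ proves (10). ∎

*Proof of Proposition 1.* Consider one step $x^+=x-d$, where $g=G(x)$, $d=\Lambda g$, and $0<\|x\|<r/(2C_0)$. We may assume $x^+\neq0$, since a sequence that reaches 0 stays there. Let $\gamma(t)=x-td$. Then $\|d\|\le\|x\|$ and $\|\gamma\|\le2\|x\|$.

If $\|x^+\|\le e^{-2C_0-1}\|x\|$, then (9) gives $V(x^+)-V(x)\le-1$.

Otherwise, note that (8) and $\|G(\gamma)\|\le2\|\gamma\|$ imply $(1-t)\|d\|\le\|\gamma(t)\|$. Hence $\|x^+\|\le2\|\gamma(t)\|$, and so $\|\gamma(t)\|\ge\|x\|/C$. Now (8) and (10) yield

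$$V(x^+)-V(x)\le-\frac{\langle g,d\rangle}{8C_0\|x\|^2}+C(\eta+\delta)\frac{\|d\|}{\|x\|}.$$

We have $\langle g,d\rangle\ge\lambda_{\min}(\Lambda)\sigma^2\|x\|^2$ and $\langle g,d\rangle\ge\|d\|^2/\|\Lambda\|$. Their geometric mean gives $\langle g,d\rangle\ge\sigma\|x\|\|d\|/\sqrt{\operatorname{cond}\Lambda}$. If $c$ is small enough, the term containing $\eta$ is therefore absorbed by half of the negative term.

In both cases, after decreasing $c$ if necessary,

$$V(x^+)-V(x)\le-c\,\lambda_{\min}(\Lambda)+C\delta .$$

Sum over the first $k$ steps, use (9), and let $\delta\to0$. This gives (7) with the constant $e^{2C_0}$, provided that $x^0,\dots,x^{k-1}$ have norm less than $r/(2C_0)$. That proviso follows by induction when $\|x^0\|<e^{-2C_0}r/(2C_0)$. ∎

### C. Proof of Theorem 2

Necessity follows from Theorem 1. Suppose that $G$ is integrable, and take $x^\star=0$. By (6) and convexity, $\operatorname{Fix}R=\{0\}$. Frobenius' theorem partitions $\mathbb R^n\setminus\{0\}$ into leaves. Let $L$ be one of them.

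*The leaf is locally convex.* Near a point of $L$, choose orthonormal coordinates in which the last component of $G$ is positive, and write a piece of $L$ as the graph of a function on a ball. If this function is not concave, there are points $x,y$ on the graph whose open chord lies strictly above it. Then

$$\langle G(x),y-x\rangle\ge0\ge\langle G(y),y-x\rangle .$$

By monotonicity, $G$ is orthogonal to the chord at all of its points. The heights of the chord and of the graph thus solve the same Lipschitz differential equation with the same initial value. They coincide, a contradiction.

*The leaf is complete.* Apply Lemma 2 with $\eta=0$ to a $C^1$ curve in $L\cap U$, traversed in both directions, and let $\delta\to0$. The norms of its endpoints differ by a factor of at most $e^{2C_0}$.

Fix $x\in L$ and $0<\rho<\min(\|x\|,r/C_0)$. Given $y\in L$ with $\|y\|<\rho$, join $x$ to $y$ in $L$ and consider the part of the curve after it last has norm $\rho$. This shows that $\|y\|\ge e^{-2C_0}\rho$, so $L$ stays away from the origin. A Cauchy sequence for the path metric of $L$ therefore converges in $\mathbb R^n\setminus\{0\}$. Near its limit, short paths in $L$ remain in a single local graph, so the sequence converges in $L$.

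*There is no closed chain.* A leaf meets a transversal segment in at most countably many points. Hence a line contained in $L$ would be everywhere orthogonal to $G$, and Lemma 1(c) would contradict $\operatorname{Fix}R=\{0\}$. By the Jonker–Norman theorem, $L$ is then embedded as the boundary of a convex set with nonempty interior. As $L$ is connected, $G$ points to the same side of $L$ at all of its points.

A closed chain would give a closed polygon with descending edges. This polygon would cross the leaf through one of its vertices at least once, and always in the same direction. This is impossible, since that leaf separates the interior of a convex set from its exterior. Hence $G$ is cyclically quasi-monotone, and Theorem 1 applies. ∎

### D. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The implication 4)⇒1) is immediate, and 1)⇒2) follows from Theorem 1.

2)⇒3). Suppose that the Jacobian $M$ of some cell is not symmetric, so that $K\ne0$. For this fixed $K$, the vectors $g$ for which $\Theta=0$ form a subspace $\Pi$. Its dimension is at most two: if $K(e_i,e_j)\neq0$ for two coordinate vectors, the equations $\Theta(e_l,e_i,e_j)=0$ determine $g$ from $g_i$ and $g_j$.

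By integrability and continuity, $G$ maps the cell into $\Pi$, so $\operatorname{ran}M\subset\Pi$. By Lemma 1(d), $K$ vanishes whenever one of its arguments lies in $\ker M$, so $M$ has rank at least two. Consequently,

$$\dim\Pi=2,\qquad\operatorname{ran}M=\Pi,\qquad\ker M=\Pi^\perp. \tag{12}$$

Let $0\ne v\in\Pi^\perp$. Choose $x$ in the cell so that the line $x+\mathbb Rv$ meets no intersection of two of the dividing hyperplanes. Suppose that this line leaves the cell through a hyperplane parallel to a subspace $E$, and enters a cell with Jacobian $M'$. By continuity, $M'=M$ on $E$. Since $\mathbb R^n=E\oplus\mathbb Rv$ and $v\in\ker M$, we have $M(E)=\Pi$ and $K\ne0$ on $E\times E$.

Thus $M'$ is not symmetric and its range contains $\Pi$. Applying (12) to the new cell gives $\operatorname{ran}M'=\Pi$ and $M'v=0$, so $M'=M$. Repeating the argument at each crossing, we find that $G$ is constant on the whole line, with a value in $\Pi$.

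Lemma 1(c) now gives $v\perp\operatorname{ran}G$. As $v\in\Pi^\perp$ was arbitrary, $\operatorname{ran}G$ spans $\Pi$, contrary to the assumption. All the Jacobians are therefore symmetric, and the Lipschitz field $G$ is a gradient. The operator $(\mathrm{Id}+R)/2$ is then a monotone, nonexpansive gradient. By Moreau's theorem [16], a nonexpansive gradient of a convex function is a proximal operator.

3)⇒4). Here $G=\nabla\varphi$, where the convex function $\varphi$ is twice the Moreau envelope of $h$. Its set of minimizers is $\operatorname{Fix}R$. With $g^k=G(x^k)$, the descent lemma gives

$$\varphi(x^{k+1})\le\varphi(x^k)-\langle g^k,\Lambda^kg^k\rangle+\|\Lambda^kg^k\|^2\le\varphi(x^k)-\epsilon(1-\epsilon)\|g^k\|^2. \tag{13}$$

Hence $g^k\to0$. Robinson's error bound for polyhedral maps [17] provides $C$ such that $\operatorname{dist}(x,\operatorname{Fix}R)\le C\|G(x)\|$ whenever $\|G(x)\|$ is small. By convexity, $\varphi(x^k)-\min\varphi\le C\|g^k\|^2$ for large $k$. Then (13) shows that $\varphi(x^k)-\min\varphi$, and hence $\|g^k\|$, is bounded by a geometrically decaying sequence. Since $\|x^{k+1}-x^k\|\le\|g^k\|$, the iterates converge R-linearly to a zero of $G$. ∎

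*Proof of Corollary 1.* The objective is coercive, so $\operatorname{Fix}R\ne\emptyset$. Since $B$ is invertible, every thresholding pattern occurs on an open set. The Jacobians of $G$ on the cells are thus exactly the matrices $\mathrm{Id}-DB$, with $D$ binary and diagonal. Taking $D=0$ shows that $\operatorname{ran}G$ spans $\mathbb R^n$. By Theorem 3 and its proof, $R$ is weight-tolerant if and only if every $DB$ is symmetric. This happens exactly when $B$, or equivalently $H^*H$, is diagonal. ∎

### E. Proof of Proposition 2

**(a)** *The operator.* We may assume $\beta<1$. Choose $a\in\,]1/\beta,2[$ and then $\kappa\in\,]0,1/6]$ such that

$$a(1+8\kappa^2)<2(1-\sqrt\kappa). \tag{14}$$

Put $\delta=(a\beta-1)/2\in\,]0,1/2[$ and $\delta'=\delta e^{-\pi}/2$. For $\alpha\in\,]0,1]$, let

$$T=\alpha^{-1}\arctan(1/\alpha),\qquad p(t)=\alpha\tan(\alpha\min(t,T)),\qquad P(t)=\int_0^tp .$$

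Then $0\le p\le1$, and $p^2\le p'\le2$ on $[0,T[$. Since $P(T)=\frac12\log(1+\alpha^{-2})$, we can fix $\alpha$ so that $\kappa'\triangleq-\log(\delta')/P(T)<\kappa$.

Let $\chi(s)=\min(s_+,1)$. For a number $\nu\in\,]0,1]$ to be chosen small, set

$$q(s,t)=\kappa\big(\chi(s)^2p(t)+(t-T)_++\nu t\big).$$

On $\mathbb R\times\mathbb R^{n-1}$, define $A(s,te)=(s,q(s,t)e)$ for $t\ge0$ and $\|e\|=1$, and let $G=aA$. The map $A$ is Lipschitz, and its Jacobian $J$ acts a.e. by

$$J(\xi,w)=(\xi,\ q_s\xi e+Qw),\qquad Q=q_t\,ee^*+(q/t)(\mathrm{Id}-ee^*),$$

where subscripts denote partial derivatives. The definition of $q$ gives

$$3\kappa\,\mathrm{Id}\succeq Q\succeq\kappa\nu\,\mathrm{Id},\qquad q_s^2\le4\kappa^2\chi^2p^2\le\min(4\kappa^2,4\kappa q_t).$$

For $u=(\xi,w)$, let $N=\xi^2+\langle Qw,w\rangle\ge\kappa\nu\|u\|^2$. It follows that

$$\langle Ju,u\rangle\ge(1-\sqrt\kappa)N,\qquad\|Ju\|^2\le(1+8\kappa^2)N .$$

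By (14), $\|\mathrm{Id}-aJ\|$ is bounded a.e. by a constant smaller than one. Thus $R=\mathrm{Id}-G$ is a strict contraction. The vector $G$ and the range of $J-J^*$ lie in the plane spanned by $(1,0)$ and $(0,e)$. Hence $\Theta=0$, and $G$ is integrable. It is not a gradient, because $q_s\not\equiv0$.

*The cycle.* Fix $e$ and work in the half-plane of points $(s,t)$ with $t\geq 0$. The weight $\beta\,\mathrm{Id}$ sends $(1/2,0)$ to $(-\delta,0)$. A curve is descending when $s\dot s+q\dot t<0$. We follow three such curves.

1. On the segment from $(-\delta,0)$ to $(-\delta/2,T)$, we have $s\dot s+q\dot t\le-\delta^2/4+\kappa\nu T^2$. This is negative for small $\nu$.
2. For $\theta\in[0,\pi]$, let $\rho=\delta e^{-\theta}/2$, $s=-\rho\cos\theta$, and $t=T+\kappa^{-1/2}\rho\sin\theta$. This curve leads to $(\delta',T)$. On it, $s\dot s+q\dot t\le-\rho^2+\sqrt{2\kappa}\,\rho^3+O(\nu)$, which is negative for small $\nu$.
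3. On the curve $s(t)=e^{-\kappa'P(t)}$, we have $s\,ds/dt+q=(\kappa-\kappa')s^2p+\kappa\nu t>0$ for $0<t\le T$. It is therefore descending as $t$ decreases from $T$ to some $t_0>0$ with $s(t_0)>1/2$.

Finally, $(s(t_0),t_0)\rightsquigarrow(1/2,0)$. Lemma 1(b) turns the resulting chain into steps of (2), which closes the cycle.

**(b)** Let $\rho=\|x\|$, $e=x/\rho$, and $w=(\rho-1)_+$, and let $\theta$ be the azimuth about the third axis. Fix a smooth function $\chi$ supported in $[1/4,3/4]$ with $\chi(1/2)=1$. For a small $\alpha>0$, set $G=0$ on the closed unit ball. Outside it, set

$$v=\sqrt w+\alpha\,x_3^2/\rho^2,\qquad G=w^{3/2}\big(2\nabla v+\alpha^2\chi(v/\alpha)\nabla\theta\big).$$

Where $\chi(v/\alpha)\neq0$, we have $x_3^2\le3\rho^2/4$. Hence $G$ is smooth off the unit sphere. The curl of the field in parentheses is a multiple of $\nabla v\times\nabla\theta$, which is orthogonal to that field. Thus $G$ is integrable.

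Outside the ball, write $G=we+w^{3/2}Y$, where

$$Y=2\alpha\nabla(x_3^2/\rho^2)+\alpha^2\chi(v/\alpha)\nabla\theta .$$

Then $Y\perp e$, so $\|G\|\ge w$. With $C$ independent of $\alpha$, we have $\|Y\|\le C\alpha/\rho$ and $\|\nabla Y\|\le C\alpha/(\rho\sqrt w)$. In particular, $G$ is continuous.

The Jacobian of $we$ is $Q=ee^*+(w/\rho)(\mathrm{Id}-ee^*)$. It satisfies $\mathrm{Id}\succeq Q\succeq ee^*$ and $Q\succeq(w/\rho)\mathrm{Id}$. With $\|u\|_Q^2=\langle Qu,u\rangle$, the remainder $Z=\nabla G-Q=\frac32\sqrt w\,Ye^*+w^{3/2}\nabla Y$ therefore obeys

$$|\langle Zu,u'\rangle|\le C\alpha\|u\|_Q\|u'\|_Q .$$

It follows that $\langle\nabla G\,u,u\rangle\ge(1-C\alpha)\|u\|_Q^2$ and $\|\nabla G\,u\|\le(1+C\alpha)\|u\|_Q$. For small $\alpha$, this gives $\|\mathrm{Id}-\nabla G\|\le1$. Hence $R=\mathrm{Id}-G$ is nonexpansive, and its fixed-point set is the unit ball.

On the circle $x_3=0$, $\sqrt w=\alpha/2$, we have $\langle G,\partial x/\partial\theta\rangle=\alpha^2w^{3/2}>0$. Traversed backwards, this circle is descending. By Theorem 1, $R$ is not weight-tolerant.

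**(c)** The operator $R$ is skew-symmetric with norm $\eta$. This gives $\|G(x)\|\ge\|x\|$ and $\operatorname{tw}G\le2\eta$. Take

$$\Lambda=\frac1{12}\left(\begin{bmatrix}\eta^2&-2\eta\\-2\eta&5\end{bmatrix}\oplus5\,\mathrm{Id}_{n-2}\right).$$

The $2\times2$ matrix has determinant $\eta^2$ and trace at most 6, so the eigenvalues of $\Lambda$ lie in $[\eta^2/72,1/2]$. This weight sends $(1,0,0,\dots,0)$ to $(1+\eta^2/12,-\eta/4,0,\dots,0)$, whose norm exceeds one. Since $G$ is linear and commutes with rotations of the first two coordinates, rotating the weight together with the iterate multiplies the norm by the same factor at every step. ∎
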